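# Root Causal Inference from Confounded Single Cell RNA Sequencing: An Exact Criterion for the Negative Binomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Root causal inference from single cell RNA sequencing uses the negative binomial to bypass measurement error, but it assumes that no hidden factor acts on two genes at once. We let hidden factors with an *arbitrary* joint distribution rescale all genes, and we determine exactly when the counts still separate regulation from confounding. A regulatory function can be imitated by a confounder if and only if its logarithm extends analytically to the right half-plane and obeys one growth condition. For Hill functions, this happens exactly when the Hill coefficient is at most two. The criterion yields a necessary and sufficient condition for identifying networks of any size. In particular, the graph and coefficients of the log-linear negative binomial causal model are identifiable whatever the distribution of the confounders. A positive basal expression level removes the obstruction altogether, so that nonparametric mechanisms and root causal contributions become identifiable. We finally recover sparse Hill networks with $p$ genes, minimum effect $\varepsilon$ and bounded confounders from $\mathrm{poly}(1/\varepsilon)\log p$ cells at any fixed sequencing depth.

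## 1 Introduction

A root causal gene is one whose own perturbation starts the chain of events that leads to a diagnosis. Strobl [18] proposed to find such genes from single cell RNA sequencing (scRNA-seq) with an algorithm called RCI-NB. The algorithm splits the negative binomial into a gamma component for expression and a Poisson component for measurement error.

RCI-NB requires independent error terms within each patient. However, cell cycle, cell state and every regulator left out of the analysis act on many genes together. Strobl therefore left latent confounding and scalability as open problems. The first problem also has a long history in biology, where investigators engineer duplicate reporter genes to separate intrinsic from extrinsic variation [5].

We ask whether observational counts alone can tell regulation from confounding. The answer depends on the shape of the regulatory function, and we find the exact boundary.

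> We make the following contributions:
>
> 1. We characterize the regulatory functions that a confounder can imitate (Theorem 1). Michaelis–Menten regulation can be imitated. Hill regulation with a coefficient above two cannot.
> 2. We turn the characterization into a necessary and sufficient condition for identifying whole networks (Theorem 2). The log-linear mechanisms of RCI-NB satisfy it.
> 3. We show that a positive basal expression level makes arbitrary mechanisms identifiable (Theorem 3), and we identify the root causal contributions (Corollary 1).
> 4. We recover confounded Hill networks from a number of cells that is logarithmic in the number of genes and polynomial in the inverse effect size (Theorem 4).

The results need no interventions, instruments, technical replicates or faithfulness. Every pair of genes may be confounded, including each parent and its child.

## 2 Background

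### 2.1 Structural Equations

Let $\widetilde{\mathbf X}=(\widetilde X_1,\dots,\widetilde X_p)$ denote the true expression levels of $p$ genes. A structural equation model writes each $\widetilde X_i$ as a function of its *parents* $\mathrm{Pa}(\widetilde X_i)$ and exogenous variables. We draw an edge from each parent to its child and assume that the resulting graph $\mathbb G$ is acyclic. A *sink* has no children. A *causal order* lists every parent before its children. The model of [18] is
$$\widetilde X_i=\exp(\widetilde{\mathbf X}\beta_{\cdot i})E_i \tag{1}$$
with independent gamma error terms $E_i$.

### 2.2 Related Work

One line of work identifies causal graphs from the form of the structural equations [14, 15, 22], including equations with conditionally gamma variables [3]. These results exclude confounders.

A second line admits confounders but restricts them. Strobl and Lasko [19] assume linear equations. Wang and Drton [20] also exclude confounded parent–child pairs, and Maeda and Shimizu [12] leave such pairs unresolved. The closest result is due to Li, Shen and Pan [10], who identify nonlinear graphs with correlated errors. They require jointly Gaussian errors and mechanisms of sublinear growth. Equation (1) has neither property on the logarithmic scale.

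A third line treats sequencing error. Saeed et al. [17] recover the Markov equivalence class of an unconfounded linear Gaussian model. Zhang and Li [23] allow both Poisson error and confounding in a linear Gaussian model, but they need an intervention on every gene.

We borrow one idea from regression discontinuity designs: independent noise in a cause smooths the confounding bias, so a sufficiently rough effect stands out [4, 9]. We determine exactly what "sufficiently rough" means for gamma noise. The answer includes the linear functions but excludes many bounded monotone ones. We also use the standard device of removing sinks one at a time [15].

## 3 Confounded Negative Binomial Model

We work within one patient and consider
$$\widetilde X_i=\exp\!\big(g_i(\mathrm{Pa}(\widetilde X_i))\big)\,U_iE_i,\qquad X_i\sim \mathrm{Pois}(\widetilde X_iC). \tag{2}$$
The error terms $E_i\sim\Gamma(r_i,1)$ are mutually independent and have unknown shapes. Gamma variation of this kind arises from bursty expression [6]. The *confounder* $\mathbf U\in(0,\infty)^p$ is independent of $\mathbf E$, and its joint distribution is otherwise arbitrary. The *mechanisms* $g_i$ are real Borel functions. Parent sets are minimal, meaning that no $g_i$ equals a function of fewer variables almost everywhere (a.e.). A constant $\mathbf U$ and linear $g_i$ give Equation (1).

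As in [18], the efficiency $C>0$ is observed and independent of the biological variables. The counts are conditionally independent given all other variables. For $s\in[0,c]^p$, we therefore have
$$\mathbb E\Big[\prod_i(1-s_i/C)^{X_i}\,\Big|\,C=c\Big]=\mathbb E\,e^{-s\cdot\widetilde{\mathbf X}}. \tag{3}$$
A Laplace transform on a box determines a distribution. Two models thus generate the same counts if and only if they give $\widetilde{\mathbf X}$ the same distribution. We call such models *equivalent*.

RCI-NB finds genes without parents by testing for a negative binomial fit. Confounding invalidates this test, and the test can mislead even without confounding. If $\widetilde X_1\sim\Gamma(1,1)$ and $\widetilde X_2=e^{-\widetilde X_1}E_2$ with $E_2\sim\Gamma(2,1)$, then $\widetilde X_2\sim\Gamma(1,1)$ as well. We instead use a property that survives confounding.

**Definition 1.** A positive variable $Z$ is *free of* a random vector $\mathbf W$ if $(Z,\mathbf W)$ is distributed as $(E/\Lambda,\mathbf W')$, where $\Lambda>0$ and $E\sim\Gamma(r,1)$ is independent of $(\Lambda,\mathbf W')$. We call $r$ the *shape* and $\Lambda$ the *rate*.

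In Equation (2), $\widetilde X_j$ is free of any function of $\mathbf U$ and $\mathbf E\setminus E_j$, with rate $\Lambda_j=e^{-g_j}/U_j$. In particular, a gene is free of its non-descendants.

## 4 Masked Regulation

### 4.1 An Exact Criterion

We first study one edge $\widetilde X_1\to\widetilde X_2$ with mechanism $g$. Let
$$\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\},\qquad \rho(z)=\frac{1+|z|^2}{\operatorname{Re}z}.$$

**Definition 2.** A function $g:(0,\infty)\to\mathbb R$ is *tame* if it agrees a.e. with an analytic function on $\mathbb H$, again denoted by $g$, and there exist an analytic $F\not\equiv0$ and an integer $N\ge 1$ such that
$$|F(z)|\,e^{|\operatorname{Im}g(z)|}\le\rho(z)^N\qquad\text{for all }z\in\mathbb H. \tag{4}$$

The analytic functions bounded by a power of $\rho$ form the class $A^{-\infty}$ of Korenblum [8].

**Theorem 1.** (Masking) *The following are equivalent for a Borel function $g$ that is not a.e. constant:*

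1. *$g$ is tame.*
2. *Some two-gene model with the edge $\widetilde X_1\to\widetilde X_2$ and mechanism $g$ is equivalent to a model with no edge.*
3. *Some such model is equivalent to a model with either no edge or the reverse edge.*

A mechanism that is not tame thus reveals its edge and the direction of that edge, whatever the confounder and whatever mechanism a rival model uses. This half of the theorem rests on the following lemma.

**Lemma 1.** *Suppose that $Z$ is free of a real variable $Y$ and also free of $Y+g(Z)$. Then $g$ is tame. If both rates are bounded above, then the two shapes are equal and $g$ is a.e. constant.*

Intuitively, a confounder can only mix gamma densities, and all such mixtures are analytic on $\mathbb H$. Regulation multiplies the Fourier transform in $Y$ by $e^{\mathrm itg}$, so this factor must be a ratio of two mixtures. The converse is harder, because we must construct two *positive* mixing distributions from Inequality (4) alone. We give all longer proofs in the Appendix.

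### 4.2 The Cooperativity Threshold

A *Hill function* with threshold $K>0$, fold change $a\ge0$ and coefficient $h>0$ is
$$f(x)=\frac{1+a(x/K)^h}{1+(x/K)^h}. \tag{5}$$
Thermodynamic models of regulation give more general rational functions [1]. Piecewise polynomials below have finitely many pieces.

**Proposition 1.** (Examples)

1. *A tame piecewise polynomial is a.e. constant. In contrast, $\beta x^\alpha$ is tame for $0<\alpha<1$.*
2. *For a Hill function with $a\ne1$, $\log f$ is tame if and only if $h\le2$.*
3. *For a rational $f$ that is positive on $(0,\infty)$, $\log f$ is tame if and only if $f$ has no zero or pole in $\mathbb H$.*
4. *Let $\mathcal G_*$ be the linear span of the piecewise polynomials and the functions $\log(1+(x/K)^h)$ with $K>0$ and $h>2$. Every tame member of $\mathcal G_*$ is a.e. constant.*

The mechanism $\beta x$ of Equation (1) therefore has the smallest positive exponent that no confounder can imitate.

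## 5 Causal Inference

### 5.1 Identifiability

A *section* of $g_i$ is a function of one variable obtained by fixing all other arguments. Let $\mathcal G$ be a vector space of Borel functions on $(0,\infty)$ that contains the constants. Let $\mathcal M(\mathcal G)$ contain all models (2), on any number of genes, whose mechanisms have all their sections in $\mathcal G$. We call a class *identifiable* if any two equivalent members have the same graph, and a.e. the same mechanisms up to additive constants. The constants can always be absorbed into $\mathbf U$.

**Theorem 2.** (Identifiability) *The class $\mathcal M(\mathcal G)$ is identifiable if and only if every tame member of $\mathcal G$ is a.e. constant.*

By Proposition 1, the counts identify the matrix $\beta$ of Equation (1) under every confounder $\mathbf U$. We need no condition on the signs of the coefficients, the density of the graph or the moments of $\mathbf U$. The identifiable class $\mathcal M(\mathcal G_*)$ also covers splines, tree ensembles, ReLU networks and products of Hill functions with $h>2$. Adding the logarithm of one nonconstant Hill function with $h\le2$ to $\mathcal G_*$ destroys identifiability.

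Masking however requires one of the two models to contain cells in which a gene is arbitrarily close to silent. We say that a model has a *floor* if $e^{g_i}U_i\ge\kappa$ almost surely for all $i$ and some unknown $\kappa>0$. A floor represents basal, or leaky, transcription.

**Theorem 3.** (Basal expression) *The class of all models with a floor is identifiable, with no further restriction on the mechanisms. Equivalent members also have the same shapes and, after absorbing the additive constants, the same distribution of $\mathbf U$.*

### 5.2 Root Causal Contributions

We now add a binary diagnosis $D$. Following [18], we assume that
$$\mathbb P(D=1\mid\mathbf U,\mathbf E)=\mathrm{logistic}(D_0),\qquad D_0=g_D(\widetilde{\mathbf X}),$$
where $D_0$ is integrable. Let $v(\mathbf W)=\mathbb E(D_0\mid\mathbf W)$ for $\mathbf W\subseteq\mathbf E$. The *root causal contribution* of gene $i$ is the expected Shapley value [11]
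$$\Upsilon_i=\frac1p\sum_{\mathbf W\subseteq\mathbf E\setminus E_i}\binom{p-1}{|\mathbf W|}^{-1}\mathbb E\big[v(\mathbf W\cup E_i)-v(\mathbf W)\mid D=1\big].$$
This is the contribution of [18] when $\mathbf U$ is constant. A gene that is not an ancestor of $D$ has $\Upsilon_i=0$, no matter how strongly the confounder correlates it with the diagnosis.

**Corollary 1.** *The distribution of $(\mathbf X,C,D)$ within a patient determines every $\Upsilon_i$ in each of the following classes:*

1. *the models with a floor;*
2. *the models in an identifiable $\mathcal M(\mathcal G)$ that satisfy $\mathbb EU_i^{-r_i}<\infty$ for all $i$.*

*Proof.* Inserting the indicator of $D=1$ on both sides of Equation (3) gives the distribution of $(\widetilde{\mathbf X},D)$ and hence $g_D$. It remains to determine the mechanisms and the distribution of $(\mathbf U,\mathbf E)$. Theorem 3 does so in the first class.

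In the second class, Theorem 2 determines the mechanisms and hence the joint distribution of the products $U_iE_i$. The moment condition gives $r_i=\sup\{s\ge0:\mathbb E(U_iE_i)^{-s}<\infty\}$. The characteristic function $\Gamma(r_i+\mathrm it)/\Gamma(r_i)$ of $\log E_i$ never vanishes, so division gives the characteristic function of $\log\mathbf U$. ∎

### 5.3 Recovery from Finitely Many Cells

Arguments by analytic continuation can hide an enormous statistical cost. We now show that the cost is polynomial for Hill networks with bounded confounders.

Fix $B\ge2$, $d\ge1$ and $\varepsilon\in(0,1)$. Let $\mathcal C$ contain the models, on any number of genes, such that:

- each gene has at most $d$ parents, and $e^{g_i}=\prod_{j}f_{ji}(\widetilde X_j)$ over its parents;
- each $f_{ji}$ is a Hill function with integer $h\le B$, with $K,a\in[1/B,B]$ and with $|a-1|\ge\varepsilon$;
- $U_i,r_i\in[1/B,B]$ and $C\ge1/B$.

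The coordinates of $\mathbf U$ may still depend on each other in any way.

For a list of at most $2d+1$ genes, we estimate the Laplace transform by averaging $\prod_j(1-s_j/C)^{X_j}$ over the cells, with each $s_j\in[0,1/B]$. We compare the estimate with two kinds of families:

- $\mathcal N_0$ contains the transforms of all pairs $(\widetilde X_j,\widetilde X_i)$ from models in $\mathcal C$ in which $i$ is not a descendant of $j$.
- $\mathcal N_{m,S}$ contains the transforms of all lists $(\widetilde X_{j_1},\dots,\widetilde X_{j_m},\widetilde X_i)$ from models in $\mathcal C$ such that the list follows a causal order and all parents of $i$ occupy positions in $S$.

Given a tolerance $\eta$, we choose a finite grid so that all these transforms change by at most $\eta/2$ between any point and the nearest grid point. We measure distance by the maximum over the grid and fix a finite $\eta$-net inside each family. A list *fits* a family if its estimate lies within $2\eta$ of the net. The nets do not depend on $p$ or on the data.

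> **Algorithm 1** Recover Graph (RG)
>
> **Input:** $\mathbf X,C$. **Output:** $\mathbb G$.
>
> 1. Let $R$ contain all genes.
> 2. While $R\neq\emptyset$, find $j\in R$ such that $(j,i)$ fits $\mathcal N_0$ for all other $i\in R$. Remove $j$ from $R$ and place it at the front of the order.
> 3. For each gene $i$, consider the sets $S$ of at most $d$ predecessors. Accept $S$ if, for every set $T\supseteq S$ of at most $2d$ predecessors, the ordered list $(T,i)$ fits $\mathcal N_{|T|,S}$.
> 4. Return the smallest accepted set as the parents of $i$.

**Theorem 4.** (Sample complexity) *There exist constants $A,\gamma$ depending only on $(B,d)$ and a tolerance $\eta$ such that RG recovers the graph of every model in $\mathcal C$ with probability at least $1-\omega$ from*
$$n\ge A\,\varepsilon^{-\gamma}\log(p/\omega)$$
*independent cells. For fixed $(B,d,\varepsilon)$, RG takes $O(np^{2d+1})$ operations.*

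## 6 Conclusion

We determined exactly which regulatory functions a confounder can imitate in the negative binomial causal model. The boundary lies at Hill coefficient two, and the log-linear mechanisms of RCI-NB fall on the identifiable side. Basal expression makes all mechanisms identifiable together with the root causal contributions. Sparse Hill networks with bounded confounders can be recovered from logarithmically many cells.

The results assume exactly gamma error terms, multiplicative confounders, no hidden mediators between measured genes, and a diagnosis that depends on $\mathbf U$ only through expression. We did not compute the exponent $\gamma$, and the nets in RG may be very large. Turning RG into a practical method and evaluating it on data remain open.

## Appendix

We write $\lesssim$ for an inequality up to a constant factor. We use four classical facts.

**(F1)** If $F\not\equiv0$ is bounded and analytic on a half-plane, then $\log|F|$ is integrable on the boundary line against $dy/(1+y^2)$ [7].

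**(F2)** Two nonzero entire functions of exponential type with the same zeros, counted with multiplicity, have a ratio of the form $e^{\alpha+\beta z}$ (Hadamard; see [2]).

**(F3)** There is an absolute constant $K_0$ such that, for every subharmonic $\phi$ on the unit disc with $\phi(0)>-\infty$, some analytic $G$ satisfies $G(0)=1$ and $\int|G|^2e^{-\phi}\le K_0e^{-\phi(0)}$. The integral is over the disc with respect to area [13].

**(F4)** Let $\Omega\subseteq\mathbb C$ be open and connected, and let it contain a nondegenerate segment $I$ and a compact set $J$. There is an $\alpha\in(0,1]$ such that every analytic $F$ with $|F|\le1$ on $\Omega$ and $|F|\le\delta$ on $I$ satisfies $|F|\le\delta^\alpha$ on $J$ (two-constants theorem; see [16]).

### A.1 Proposition 1

(1) A tame piecewise polynomial $g$ is a.e. a single polynomial. Suppose that $g'(x)\ne0$ for some $x>0$. The function $F(z)z^{-2N}e^{|\operatorname{Im}g(z)|}$ is bounded on $\operatorname{Re}z\ge x$ by (4). Applying (F1) to $F(z)z^{-2N}$ gives
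$$\int\frac{|\operatorname{Im}g(x+\mathrm iy)|}{1+y^2}\,dy<\infty.$$
But $\operatorname{Im}g(x+\mathrm iy)$ is a nonconstant polynomial in $y$, so the integral diverges. For $\beta x^\alpha$, take $F(z)=\exp(-|\beta|\tan(\alpha\pi/2)z^\alpha)$.

(2, 3) If $\log f$ is tame, then $f$ has no zero or pole in $\mathbb H$. A Hill function with $h>2$ has a pole at $Ke^{\mathrm i\pi/h}\in\mathbb H$. If $h\le2$, then $(z/K)^h$ avoids the negative axis, so $\log f$ is analytic with a bounded imaginary part. The same holds for a rational $f$ without zeros or poles in $\mathbb H$. A constant $F$ then satisfies (4).

(4) The piecewise polynomial part of a tame member agrees a.e. with a real analytic function, so it is a polynomial. Collect equal logarithmic terms. If any remain, choose one with the largest $h$. Its derivative has a pole at $Ke^{\mathrm i\pi/h}\in\mathbb H$, and no other term has a pole there. This contradicts analyticity. Hence no logarithmic term remains, and part (1) applies. ∎

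### A.2 Lemma 1

Let $(r_\theta,\Lambda_\theta,Y_\theta)$ represent the freeness of $Z$ from $Y+\theta g(Z)$, for $\theta\in\{0,1\}$. Define
$$A_{\theta,t}(z)=\frac{1}{\Gamma(r_\theta)}\mathbb E\big[e^{\mathrm itY_\theta}(\Lambda_\theta z)^{r_\theta}e^{-\Lambda_\theta z}\big].$$
Since $u^re^{-u}$ is bounded for $u>0$, this function is analytic on $\mathbb H$, continuous in $t$, and satisfies $|A_{\theta,t}|\lesssim\rho^{r_\theta}$. On the positive axis, it is the density of the measure $\mathbb E[e^{\mathrm it(Y+\theta g(Z))};Z\in dx]$ with respect to $dx/x$. Therefore
$$A_{1,t}=e^{\mathrm itg}A_{0,t}\quad\text{a.e. on }(0,\infty). \tag{6}$$

We have $A_{0,0}(1)>0$, so there is an integer $m$ with $A_{0,t}\not\equiv0$ for $|t|\le1/m$. For such $t$, the ratio $M_t=A_{1,t}/A_{0,t}$ is meromorphic on $\mathbb H$ and equals $e^{\mathrm itg}$ a.e. on the axis.

Fix $t=1/m$. The identity theorem gives $M_t=(M_{t/k})^k$ for every integer $k\ge1$. The order of a zero or pole of $M_t$ would be divisible by every $k$, so $M_t$ has neither. Thus $M_t=e^{\mathrm itG}$ for an analytic $G$ that is real on the axis.

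Each function $M_{t/k}e^{-\mathrm itG/k}$ is constant because its $k$th power is one. Outside a null set, any two values of $t(g-G)$ therefore differ by a multiple of $2\pi k$ for every $k$. Hence $g-G$ is a.e. constant. It follows that $g$ extends analytically and that (6) holds on all of $\mathbb H$. We obtain
$$|A_{0,t}A_{0,-t}|\,e^{t|\operatorname{Im}g|}=\max\big(|A_{1,t}A_{0,-t}|,\,|A_{0,t}A_{1,-t}|\big)\lesssim\rho^{r_0+r_1}.$$
A constant multiple of $(A_{0,t}A_{0,-t})^m$ satisfies (4), so $g$ is tame.

Now let both rates be bounded. Then $z^{-r_\theta}A_{\theta,t}(z)$ is entire of exponential type, and it is positive at $z=0$ when $t=0$. The identity $A_{0,0}=A_{1,0}$ forces $r_0=r_1$. Each $M_t$ is thus meromorphic on $\mathbb C$, and the argument above shows that it has no zeros or poles there. By (F2), $g$ is affine. It is then constant by Proposition 1(1). ∎

### A.3 Theorem 1

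Statement (2) implies (3). Under (3), $\widetilde X_1$ is free of $Y=\log(U_2E_2)$ by the first model. It is a sink in the second model, so it is also free of $\log\widetilde X_2=Y+g(\widetilde X_1)$. Lemma 1 gives (1).

It remains to derive (2) from (1). We first show that every slowly varying analytic function is a gamma mixture. The argument is a saddle point version of Laplace inversion [21].

**Lemma 2.** *For every $A\ge1$, there is an integer $r$ with the following property. Let $Q$ be analytic on $\mathbb H$ and positive on $(0,\infty)$, with*
$$|Q(z)|\le A\rho(z/x)^AQ(x)\qquad\text{for all }z\in\mathbb H,\ x>0. \tag{7}$$
*Then $Q(x)=x^r\int_0^\infty e^{-\lambda x}\nu(\lambda)\,d\lambda$, where*
$$\nu(\lambda)=\frac1{2\pi \mathrm i}\int_{\operatorname{Re}z=1}e^{\lambda z}z^{-r}Q(z)\,dz>0.$$

*Proof.* Let $r>2A+2$. Then $|z^{-r}Q(z)|\lesssim|z|^{-2}$ on each half-plane $\operatorname{Re}z\ge\delta>0$. The inversion formula therefore applies, and we may move the line of integration to any $\operatorname{Re}z=x>0$. The function $\nu$ is real by symmetry. Choosing $x=r/\lambda$ gives
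$$\nu(\lambda)=\frac{e^rx^{1-r}}{2\pi}\int_{\mathbb R}e^{\mathrm iru}(1+\mathrm iu)^{-r}Q(x+\mathrm iux)\,du.$$
Inequality (7) and Cauchy's estimate on the disc $|z-x|\le x/2$ yield
$$|Q(x+\mathrm iux)-Q(x)|\le A'|u|(1+u^2)^AQ(x),$$
where $A'$ depends only on $A$. The case $Q\equiv1$ has $\nu(\lambda)=\lambda^{r-1}/\Gamma(r)$, which evaluates the main term. The last integral is thus at least
$$Q(x)\left(\frac{2\pi r^{r-1}e^{-r}}{\Gamma(r)}-\frac{A'}{r/2-A-1}\right).$$
The first term in the parentheses is asymptotic to $\sqrt{2\pi/r}$, so the bound is positive for large $r$. ∎

Now let $g$ satisfy (4). Put $\sigma(z)=|z|/\operatorname{Re}z$ and $\chi(z)=z/(1+z)^2$. For $z\in\mathbb H$ and $x>0$, we have
$$\rho(z)=\sigma(z)\rho(|z|),\qquad\rho(xz)\le\rho(x)\rho(z),\qquad|\chi(z)|\le\frac1{\rho(|z|)},\qquad\chi(x)\ge\frac1{2\rho(x)}.$$
The coordinate $\zeta=(z-x)/(z+x)$ maps $\mathbb H$ onto the unit disc, and $1\le(1-|\zeta|)\rho(z/x)\le4$.

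**Step 1: growth of $g$.** Use the disc coordinate with $x=1$. The circle means of $\log|F|$ increase with the radius. By (4), the mean of $|\operatorname{Im}g|$ on a circle of radius $t\ge1/2$ is therefore $\lesssim(1-t)^{-1}$. The Schwarz integral formula with $t=(1+|\zeta|)/2$ gives
$$|g(z)|\lesssim\rho(z)^2. \tag{8}$$

**Step 2: local multipliers.** Suppose that $\xi>0$, $L\ge N\rho(\xi)$ and $\log|F(\xi)|\ge-L$. We claim that there is an analytic $G_\xi$ on $\mathbb H$, real on the axis, with
$$G_\xi(\xi)=1,\qquad|G_\xi(z)|^2e^{|\operatorname{Im}g(z)|/L}\le K_1\rho(z/\xi)^3, \tag{9}$$
where $K_1$ is an absolute constant.

Apply (F3) to $\phi=L^{-1}\log|F|$ in the disc coordinate centered at $\xi$. We have $\rho(z)^{N/L}\le e\rho(z/\xi)$, so (4) gives
$$\int|G|^2e^{|\operatorname{Im}g|/L}\rho(z/\xi)^{-1}\le e^2K_0.$$
The function $|G|^2e^{|\operatorname{Im}g|/L}=\max_\pm|G^2e^{\pm \mathrm ig/L}|$ is subharmonic. Averaging it over the disc of radius $(1-|\zeta|)/2$ about $\zeta$ proves the bound in (9). The symmetrization $G_\xi(z)=(G(z)+\overline{G(\bar z)})/2$ obeys the same bound, which proves the claim.

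By Cauchy's estimate, there is also an absolute $\tau\in(0,1]$ such that $G_\xi(x)\ge1/2$ whenever $|\log(x/\xi)|\le\tau$.

**Step 3: centers.** The function $F\chi^N$ is bounded on the sector $0\le\arg z\le\pi/4$. Map the sector onto a half-plane by $z^4$ and apply (F1). Since $\chi\le1$ on the axis, we get
$$\int_0^\infty\max(0,-\log|F(x)|)\,\rho(x)^{-4}\,\frac{dx}x<\infty.$$
We can thus choose a constant $L_0\ge N$ and a set $\Xi$ with one point in each interval $[e^{k\tau},e^{(k+1)\tau})$, $k\in\mathbb Z$, such that
$$\log|F(\xi)|\ge-L(\xi)\ \text{ for }\xi\in\Xi,\qquad\text{where }L(x)=L_0\rho(x)^4.$$
Step 2 supplies $G_\xi$ for each $\xi\in\Xi$ with $L=L(\xi)$.

**Step 4: densities.** The entire function $w(u)=(u-\sin u)/u^3$ satisfies $|w(u)|\lesssim e^{|\operatorname{Im}u|}/(1+|u|^2)$ on $\mathbb C$ and $w(u)\gtrsim1/(1+u^2)$ on $\mathbb R$. For $\theta\in\{0,1\}$ and $y\in\mathbb R$, define
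$$Q_\theta(z,y)=\sum_{\xi\in\Xi}\rho(\xi)^{-5}\chi(z/\xi)^{21}G_\xi(z)^2\,w\!\left(\frac{y-\theta g(z)}{L(\xi)}\right),\qquad b(x,y)=\frac{\rho(x)^{-5}}{1+y^2/L(x)^2}.$$
All constants below are uniform in $z$, $y$, $\xi$ and $\theta$. We use three inequalities:

- $b(x,y)\le\rho(x/x')^{13}\,b(x',y)$;
- $|g(z)|/L(\xi)\lesssim\rho(z/\xi)^2$, by (8);
- $1+|u|^2\le2(1+|u-u'|^2)(1+|u'|^2)$.

Together with (9), they bound the modulus of the term indexed by $\xi$ by a constant times
$$\rho(|z|/\xi)^{-21}\rho(z/\xi)^7\,b(\xi,y)\le\sigma(z)^7\rho(|z|/\xi)^{-1}\,b(|z|,y).$$
The sum of $\rho(|z|/\xi)^{-1}$ over $\Xi$ is uniformly bounded and converges locally uniformly. Hence $Q_\theta$ is analytic in $z$, and $|Q_\theta(z,y)|\lesssim\sigma(z)^7b(|z|,y)$.

On the positive axis, all terms are nonnegative. The term whose center lies in the same interval as $x$ gives $Q_\theta(x,y)\gtrsim b(x,y)$. Consequently,
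$$|Q_\theta(z,y)|\lesssim\rho(z/x)^{13}Q_\theta(x,y).$$

**Step 5: the two models.** Lemma 2 gives a single $r$ and positive measurable functions $\nu_\theta$ with
$$Q_\theta(x,y)=\int_0^\infty\frac{(\lambda x)^re^{-\lambda x}}{\Gamma(r)}\;\Gamma(r)\lambda^{-r}\nu_\theta(\lambda,y)\,d\lambda.$$
The mass of $Q_0$ with respect to $dx\,dy/x$ is $\lesssim\int\rho(x)^{-1}dx/x<\infty$. Moreover, $Q_1(x,y)=Q_0(x,y-g(x))$ has the same mass. Normalize this mass to one. By Tonelli's theorem, $\Gamma(r)\lambda^{-r}\nu_\theta$ is then the probability density of a pair $(\Lambda_\theta,Y_\theta)$.

Take $r_1=r$ and any $r_2$. Give the model with the edge the confounder $(1/\Lambda_0,e^{Y_0})$. Give the model without edges the confounder $(1/\Lambda_1,e^{Y_1})$. In both models, $(\widetilde X_1,\log(\widetilde X_2/E_2))$ has density $Q_1$ and is independent of $E_2$. The models are equivalent. ∎

**Remark.** The very heavy tails of this construction are unnecessary when $g$ is bounded on $\mathbb H$, as for a Hill function with $h<2$ and $a>0$. Take integers $M\ge1$ and $L\ge\sup|g|$, and let $Q_0(z,y)=\chi(z)^M\cosh(y/L)^{-ML}$. Both $Q_0(z,y)$ and $Q_0(z,y-g(z))$ satisfy (7) uniformly in $y$. Step 5 then gives expression levels with finite moments of every positive order below $M$.

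### A.4 Theorems 2 and 3

If $\mathcal G$ has a tame member that is not a.e. constant, then Theorem 1 gives equivalent models in $\mathcal M(\mathcal G)$ with different graphs.

For the remaining claims, consider two equivalent models and mark the second with primes. Assume either that both have floors, or that both lie in $\mathcal M(\mathcal G)$ and every tame member of $\mathcal G$ is a.e. constant. Each gene is a gamma mixture given its predecessors in a causal order. The common distribution of $\widetilde{\mathbf X}$ therefore has a positive density on $(0,\infty)^p$.

*Claim.* Let $J$ be a set of genes not containing $j$. Suppose that $\widetilde X_j$ is free of $(\widetilde{\mathbf X}_J,Y)$ with rate $\Lambda_j$, and free of $(\widetilde{\mathbf X}_J,Y+\varphi(\widetilde X_j,\widetilde{\mathbf X}_J))$ with rate $\Lambda_j'$. In the case of $\mathcal M(\mathcal G)$, suppose also that $\varphi$ has its sections in $\mathcal G$. Then $\varphi$ is a.e. a function of $x_J$ alone.

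To see this, condition on $\widetilde{\mathbf X}_J=x_J$. For almost every $x_J$, both freeness properties persist, and so do the upper bounds on the rates given by floors. Lemma 1 shows that $\varphi(\cdot,x_J)$ is a.e. constant. Fubini's theorem proves the claim.

*Common causal order.* Let $j$ be a sink of $\mathbb G'$, and suppose that it has a child in $\mathbb G$. Let $i$ be its first child in a causal order of $\mathbb G$. Let $J$ contain all genes before $i$ except $j$. No member of $J$ descends from $j$ in $\mathbb G$.

The first model shows that $\widetilde X_j$ is free of $(\widetilde{\mathbf X}_J,Y)$ for $Y=\log(U_iE_i)$. The second shows that it is free of $(\widetilde{\mathbf X}_J,\log\widetilde X_i)=(\widetilde{\mathbf X}_J,Y+g_i)$. By the claim, $g_i$ does not depend on $x_j$, which contradicts minimality. Thus $j$ is a sink of both graphs. Deleting it and repeating the argument produces a common causal order, which we label $1,\dots,p$.

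*Mechanisms.* Fix $i$ and let $\varphi=g_i-g_i'$, a function of $x_1,\dots,x_{i-1}$. Suppose that $\varphi$ is a.e. a function of $x_1,\dots,x_j$ for some $j<i$. Fixing the later arguments at almost any values gives a version of this function, and its sections lie in $\mathcal G$ in the case of $\mathcal M(\mathcal G)$.

Let $J=\{1,\dots,j-1\}$ and $Y=\log\widetilde X_i-g_i$. Then $Y=\log(U_iE_i)$ in the first model, and $Y+\varphi=\log(U_i'E_i')$ in the second. The claim applies and removes $x_j$. Downward induction on $j$ shows that $\varphi$ is a.e. constant. The graphs agree by minimality, which completes Theorem 2.

With floors, Lemma 1 applied with $Y=0$ and $g=0$ gives $r_j=r_j'$. The vector $(U_iE_i)_i$ has the same distribution in both models after absorbing constants. Dividing characteristic functions on the logarithmic scale by the nonvanishing factors $\Gamma(r_i+\mathrm it_i)/\Gamma(r_i)$ identifies the distribution of $\mathbf U$. This completes Theorem 3. ∎

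### A.5 Theorem 4

All constants in this section depend only on $(B,d)$. Every rate in $\mathcal C$ lies in $[1/B_1,B_1]$ with $B_1=B^{d+1}$. Put $R_0=B^2+1$, and fix an integer $k>6B_1R_0$.

Given $\delta\in(0,1)$, we call a quantity *small* if its modulus is at most $A\delta^\alpha$ for constants $A,\alpha>0$. These constants may change a bounded number of times. The quantities in the conclusions below are bounded, so we may assume that $\delta$ lies below any fixed constant. Primes again mark the second model.

**Lemma 3.** *Let $Z$ be free of $W\ge0$, and let $Z'$ be free of $W'\ge0$. Assume that the shapes lie in $[1/B,B]$, the rates lie in $[1/B_1,B_1]$, and $\mathbb EW,\mathbb EW'$ lie between two positive constants. Let $f,f'$ be Hill functions with integer $h\le B$ and $K,a\in[1/B,B]$, where $a=1$ is allowed. Suppose that*
$$\mathbb Ee^{-sZ}-\mathbb Ee^{-sZ'}\qquad\text{and}\qquad\mathbb E[Wf(Z)^ke^{-sZ}]-\mathbb E[W'f'(Z')^ke^{-sZ'}]$$
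*are small uniformly over $s\in[0,1/B]$. Then $\sup_{x>0}|f-f'|$ is small, and $\mathbb E[We^{-sZ}]-\mathbb E[W'e^{-sZ'}]$ is small uniformly over $s\ge0$.*

*Proof.* **Shapes.** For $s>2B_1$, we have $\mathbb Ee^{-sZ}=s^{-r}J(s)$, where $J(s)=\mathbb E[\Lambda^r(1+\Lambda/s)^{-r}]$ is analytic and bounded on $|s|>2B_1$. Choose a constant $R\ge7B_1$ such that $\operatorname{Re}J$ and $\operatorname{Re}J'$ exceed a positive constant on $|s|=R$.

As functions of $u=\log s$, both Laplace transforms are analytic and bounded on
$$\{|\operatorname{Im}u|<\pi/2\}\cup\{\operatorname{Re}u>\log(2B_1)\}.$$
By (F4), $s^{r'-r}J/J'-1$ stays small as $s$ travels once around $|s|=R$. The argument of $s^{r'-r}J/J'$ changes by exactly $2\pi(r'-r)$ along this path, so $r'-r$ is small.

The total variation distance between $\Gamma(r,1)$ and $\Gamma(r',1)$ is $\lesssim|r-r'|$. Replacing $r'$ by $r$ therefore changes every expectation in the lemma by a small amount. We assume that $r'=r$ from now on.

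**An entire function.** Let $\Phi(z)=\mathbb E[W\Lambda^re^{-\Lambda z}]/\Gamma(r)$, so that
$$\mathbb E[W\psi(Z)]=\int_0^\infty\psi(x)x^{r-1}\Phi(x)\,dx$$
for bounded $\psi$. Define $\Phi'$ likewise. Write $f=P/Q$ and $f'=P'/Q'$ as in (5), and put
$$\Delta=(PQ')^k\Phi-(P'Q)^k\Phi'.$$
The Laplace transform of $x^{r-1}\Delta/(QQ')^k$ is small on $[0,1/B]$ and bounded on $\operatorname{Re}s>-1/(2B_1)$. By (F4) and Cauchy's estimate, its derivatives of bounded order are small on $[R,2R]$. Multiplication by the polynomial $(QQ')^k$ acts on the transform by differentiation. The Laplace transform of $x^{r-1}\Delta$ is thus small on $[R,2R]$.

We have $|\Delta(z)|\lesssim e^{2B_1|z|}$, so the Taylor coefficients of $\Delta$ satisfy $|\Delta_m|\lesssim(2eB_1)^m/m!$. For $s>6B_1$, termwise integration gives
$$s^r\int_0^\infty x^{r-1}\Delta(x)e^{-sx}dx=\sum_{m\ge0}\Gamma(r+m)\Delta_ms^{-m}.$$
The series is analytic and bounded on $|s|>6B_1$. By (F4), it is small on the circle $|s|=R$. Cauchy's estimate gives $|\Delta_m|\le A\delta^\alpha R^m/\Gamma(r+m)$. Hence, after enlarging $A$,
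$$|\Delta(z)|\le A\delta^\alpha e^{2R|z|}\qquad\text{for all }z\in\mathbb C. \tag{10}$$

**Counting zeros.** We have $\Phi(0)\gtrsim1$ and $|\Phi(z)|\le\Phi(0)e^{B_1|z|}$. By Jensen's formula, $\Phi$ has at most $4B_1R_0/\log2<k$ zeros in $|z|<2R_0$. The same holds for $\Phi'$. Divide $\Phi$ by the Blaschke product of these zeros and apply Harnack's inequality. This gives
$$|\Phi(z)|\gtrsim\prod_\zeta|z-\zeta|\qquad\text{on }|z|\le R_0,$$
where the product runs over those zeros.

Place an open disc of radius $\ell$ around every zero of $PQP'Q'\Phi$ in $|z|<2R_0$. The zeros of the four polynomials lie in $|z|\le B^2$. Any component $O$ of the union of the discs that contains one of them has diameter $\lesssim\ell$, and it lies in $|z|<R_0$ when $\ell$ is below a constant. On the boundary of $O$, we have $|(PQ')^k\Phi|\gtrsim\ell^M$ for a constant $M$.

By (10), we can choose a small $\ell$ for which $|(PQ')^k\Phi|>|\Delta|$ on all these boundaries. Let $n_O$ count zeros in $O$. Rouché's theorem gives
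$$k\,n_O(PQ')+n_O(\Phi)=k\,n_O(P'Q)+n_O(\Phi').$$
Both $n_O(\Phi)$ and $n_O(\Phi')$ are less than $k$, so $n_O(PQ')=n_O(P'Q)$.

We can thus pair the zeros of $PQ'$ with those of $P'Q$ at small distances. These zeros stay a constant distance from $[0,\infty)$, and both polynomials equal one at the origin. Hence $f/f'-1$ is small uniformly on the positive axis, and so is $f-f'$.

**Removing the mechanism.** For $x>0$, the quantity $|f^k\Phi-f'^k\Phi'|$ is at most $|\Delta(x)|$, and it is also $\lesssim e^{-x/B_1}$. A weighted geometric mean of this bound and (10) shows that it is at most a small multiple of $e^{-x/(2B_1)}$. Since $f\ge1/B$ and $f-f'$ is small, the same holds for $|\Phi-\Phi'|$. Integration against $x^{r-1}e^{-sx}$ completes the proof. ∎

**Lemma 4.** *Consider two models in $\mathcal C$ and a list $(j_1,\dots,j_m,i)$ with $m\le2d$. Suppose that the two Laplace transforms of the list differ by at most $\delta$ on $[0,1/B]^{m+1}$. Then $\varepsilon\le A\delta^\alpha$ in each of the following cases:*

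1. *$m=1$. In the first model, $j_1$ is a parent of $i$ and no other parent of $i$ descends from $j_1$. In the second, $i$ does not descend from $j_1$.*
2. *In both models, the list follows a causal order and contains all parents of $i$, but the two parent sets differ.*

*Proof.* We have $\widetilde X_i\le B_1E_i$, so both transforms are analytic and bounded for $\operatorname{Re}s_i>-1/(2B_1)$. Apply (F4) and differentiate $k$ times at $s_i=0$. The two values of
$$\mathbb E\Big[\widetilde X_i^k\exp\Big(-\sum_{l\le m}s_l\widetilde X_{j_l}\Big)\Big] \tag{11}$$
then differ by a uniformly small amount.

In case (1), apply Lemma 3 to the gene $j_1$ with
$$f=f_{j_1i},\qquad W=\big(\widetilde X_i/f(\widetilde X_{j_1})\big)^k,\qquad f'=1,\qquad W'=(\widetilde X_i')^k.$$
It follows that $\varepsilon\le\sup|f-1|$ is small.

In case (2), set $f_{ji}=1$ for non-parents. In each model, define
$$W_1=(U_iE_i)^k,\qquad W_{l+1}=W_l\,f_{j_li}(\widetilde X_{j_l})^k\,e^{-s_l\widetilde X_{j_l}}.$$
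The variable $\widetilde X_{j_l}$ is free of $W_l$. The bound $\widetilde X_j\le B_1E_j$ shows that $\mathbb EW_l$ lies between two positive constants. The expectation $\mathbb EW_{m+1}$ equals (11).

Now apply Lemma 3 for $l=m,m-1,\dots,1$. Each application shows that $\sup|f_{j_li}-f'_{j_li}|$ and $\mathbb EW_l-\mathbb EW_l'$ are small, uniformly in the remaining arguments $s$. One of these suprema is at least $\varepsilon$ because the parent sets differ. ∎

*Proof of Theorem 4.* Take $A\ge1$ in Lemma 4 and choose $4\eta=(\varepsilon/2A)^{1/\alpha}$. In either case of the lemma, the two transforms then differ by more than $4\eta$ somewhere.

All transforms are uniformly Lipschitz, so each grid needs only $\lesssim\eta^{-2d-1}$ points. The estimates are unbiased by (3), and they average variables in $[0,1]$. Hoeffding's inequality and a union bound show that all estimates are within $\eta$ of the truth on the grids, with probability at least $1-\omega$, once
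$$n\gtrsim\eta^{-2}\log\frac{p}{\eta\omega}.$$
The sample size in the theorem meets this requirement for suitable constants. On this event, a list whose true transform belongs to a family fits that family. Conversely, a list that fits a family has a true transform within $4\eta$ of a member on the whole box.

Suppose that the set $R$ in RG contains the parents of all its members, as it does initially. A sink of the subgraph on $R$ has no other descendant in $R$, so it passes Line 2. Any other gene $j\in R$ has a first child $i\in R$ in a causal order. No other parent of $i$ descends from $j$, so $(j,i)$ does not fit $\mathcal N_0$ by Lemma 4(1). RG therefore removes a sink, and induction shows that it finds a causal order.

Line 3 accepts every candidate set $S$ that contains the parents of $i$. If $S$ misses a parent, let $T$ be the union of $S$ and the parents. The list $(T,i)$ does not fit $\mathcal N_{|T|,S}$ by Lemma 4(2). The smallest accepted set is thus the parent set.

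Finally, RG estimates $O(p^{2d+1})$ transforms and compares them with nets whose sizes depend only on $(B,d,\varepsilon)$. This gives the stated running time. ∎
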